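# Bilevel invex equilibrium problems on loop-free sets

Claude

*Autonomous unpublished manuscript*

**Abstract** A compact set in $R^n$ is called loop-free if none of its intersections with convex polytopes has first cohomology. We show that this condition can replace convexity in existence theorems of Hartman–Stampacchia type. On a loop-free finite union of compact convex sets, a bifunction has an equilibrium if it has exactly one on each compact convex subset and its descent sets satisfy a convexity condition. The equilibria can be counted, and each solves the invex problem for every kernel for which the set is invex. For polyhedra, the validity of this principle on all components of convex sections characterizes loop-freeness. We deduce that bilevel problems on loop-free unions are solvable when both levels satisfy the usual pseudomonotonicity hypotheses and have the cutting plane property. On compact subanalytic loop-free sets, a $C^1$ monotone variational inequality is solvable after almost every constant perturbation. A Borsuk–Ulam argument shows that compact semialgebraic horizontally convex subsets of the Heisenberg groups are loop-free.

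**Keywords** Bilevel invex equilibrium problem · Nonconvex variational inequality · Existence · Euler characteristic · Horizontal convexity

## 1 Introduction

The theorem of Hartman and Stampacchia [14] solves variational inequalities on compact convex sets. Invex equilibrium problems [18] were introduced to extend such results beyond convexity. A set $K\subseteq R^n$ is *invex* for a kernel $\eta:K\times K\to R^n$ if $x+t\eta(y,x)\in K$ for all $x,y\in K$ and $t\in[0,1]$.

Chen, Wan and Zou [6] combined this idea with Moudafi's bilevel problem [17]. Given $\Phi,\Psi:K\times R^n\to R$, put
$$S_{HS}=\{x\in K:\Psi(x,\eta(z,x))\ge0\ \ \forall z\in K\},\qquad S_M=\{x\in K:\Psi(z,-\eta(z,x))\le0\ \ \forall z\in K\}.$$
Their problems of Hartman–Stampacchia type and of Minty type are
$$\text{find } x\in S_{HS}\text{ with }\Phi(x,\eta(y,x))\ge0\quad\forall y\in S_{HS},\tag{HSBEP}$$
$$\text{find } x\in S_M\text{ with }\Phi(y,-\eta(y,x))\le0\quad\forall y\in S_M.\tag{MBEP}$$
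They observe in [6, Remark 2.2] that the Fan–KKM theorem does not apply directly on a nonconvex $K$. Their existence theorem therefore requires $\eta$ to be affine in its first argument, and it confines all solutions to a convex subset of $K$. This leaves the question of how much convexity existence really needs.

Topological results on nonconvex sets [3,7,8] give one answer. Under suitable regularity, a nonzero Euler characteristic yields a solution in the sense of Clarke's normal cone or a related cone. At a corner such a point need not solve the invex problem, since every feasible direction may still be a descent direction (Example 2.1). We look for points with no descent segment at all.

Our answer is that, for the sets and bifunctions specified below, it is enough to exclude loops in convex sections of $K$.

- Theorem 2.1 gives existence and an exact count on finite unions of compact convex sets.
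- Theorem 2.2 gives a converse for polyhedra, within a class that allows discontinuous bifunctions.
- Theorem 2.3 and Corollary 2.2 solve the bilevel problems with no affinity or continuity of $\eta$. They need one hypothesis absent from [6], the cutting plane property, which cannot be dropped.
- Theorem 2.4 treats subanalytic sets, for almost every perturbation of a monotone operator.
- Theorem 3.1 derives loop-freeness from a skew relation between points.

Splitting an Euler characteristic into local indices is classical. See Banchoff [2] for height functions, Schneider [20] for distance functions on unions of convex sets, and Kashiwara [15] for constructible sheaves. Loop-freeness is related to the two-convexity studied in [1,13]. What we add is that loop-freeness and monotonicity together give every non-equilibrium a nonpositive index.

Throughout, $B(x,r)$ is a closed ball and polytopes are convex. A *polyconvex set* is a nonempty finite union of compact convex sets, and a *polyhedron* is a nonempty finite union of polytopes. Bifunctions are real valued and positively homogeneous in the second argument. We write $b_0$ for the number of components and $H^k$ for Čech cohomology with integer coefficients.

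We use three standard facts about compact spaces [21]: the Mayer–Vietoris sequence, the continuity of $H^k$ under decreasing intersections, and the Vietoris–Begle theorem. The last says, in particular, that a continuous surjection whose fibres are connected and have $H^1=0$ induces an isomorphism on $H^1$.

**Definition 1.1** A point $x\in K$ is an *equilibrium* of $\Psi$ on $K$ if $\Psi(x,y-x)\ge0$ whenever $[x,y]\subseteq K$. The set of equilibria is denoted by $E(\Psi,K)$.

**Remark 1.1** For convex $K$ this is the usual notion. For polyconvex $K$ it says that $\Psi(x,y-x)\ge0$ for all $y\in K$ near $x$. An equilibrium belongs to $S_{HS}$ for every kernel for which $K$ is invex. Moreover, $E(\Psi,K)=S_{HS}$ for the kernel
$$\eta_K(y,x)=y-x\ \text{ if }[x,y]\subseteq K,\qquad \eta_K(y,x)=0\ \text{ otherwise}.$$
This kernel satisfies the two identities used in [6]. It is *skew*, $\eta(x,y)=-\eta(y,x)$, and *radial*, $\eta(x+t\eta(y,x),x)=t\eta(y,x)$ for $0<t<1$.

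**Definition 1.2** A compact set $K$ is *loop-free* if $H^1(K\cap C)=0$ for every polytope $C$.

Equivalently, every continuous map from $K\cap C$ to the circle is null-homotopic.

**Example 1.1** Every union of two compact convex sets is loop-free, by Mayer–Vietoris. So is
$$K=\{x\in Q:Ax\in Y\},$$
where $Q$ is compact and convex, $A:R^n\to R^2$ is linear, and $Y$ is compact with connected complement. Indeed, $A$ maps $K\cap C$ with convex fibres onto $Y\cap A(Q\cap C)$. This planar set has connected complement, so its $H^1$ vanishes by Alexander duality. Section 3 gives further examples.

For $x\in K$ and $r>0$, define the *descent set*
$$N_r(x)=\{y\in K\cap B(x,r):\Psi(x,y-x)<0\}.$$

**Definition 1.3** A bifunction $\Psi$ is *regular* on a polyconvex set $K$ if:

(R1) it has exactly one equilibrium on each nonempty compact convex subset of $K$;

(R2) for each $x\in K$ and all small $r$, there is a convex set $P\subseteq B(x,r)$ such that $N_r(x)$ is a union of components of $K\cap P$.

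Condition (R2) holds whenever $\Psi(x,\cdot)$ is quasiconvex. In particular it holds for every variational inequality, where $\Psi(x,d)=\langle G(x),d\rangle$.

**Definition 1.4** A bifunction $\Psi$ is *admissible* on a set $X$ if the following hold for all $x,y$ with $[x,y]\subseteq X$:

(A1) $\sum_j\Psi(x,d_j)\ge0$ for every finite family with $\sum_jd_j=0$;

(A2) $\Psi(x,y-x)\ge0$ implies $\Psi(y,x-y)\le0$;

(A3) if $\Psi(z,x-z)\le0$ for all $z\in(x,y]$, then $\Psi(x,y-x)\ge0$.

It has the *cutting plane property* [9] on $X$ if:

(A4) whenever $Q\subseteq X$ is compact and convex, $x\in E(\Psi,Q)$, $y\in Q$ and $\Psi(y,x-y)\ge0$, we have $y\in E(\Psi,Q)$.

Conditions (A1) and (A2) are generalized suboddness and pseudomonotonicity. Condition (A3) is the upper sign property of [5]. It follows from (A1) and the hemicontinuity assumed in [6].

The next lemma is the standard convex existence result.

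**Lemma 1.1** *If $\Psi$ is admissible on a nonempty compact convex set $Q$, then $E(\Psi,Q)$ is nonempty, compact and convex.*

*Proof* For fixed $x$, the function $d\mapsto\inf\{\sum_j\Psi(x,d_j):\sum_jd_j=d\}$ is sublinear, and it is finite by (A1). So there is a vector $\xi(x)$ with $\langle\xi(x),\cdot\rangle\le\Psi(x,\cdot)$. Put
$$M(z)=\{p\in Q:\langle\xi(z),p-z\rangle\le0\}.$$
By (A2), $\Psi(p,z-p)\ge0$ implies $p\in M(z)$. Hence $E(\Psi,Q)\subseteq\bigcap_zM(z)$.

Conversely, let $p\in\bigcap_zM(z)$, $z\in Q$ and $m=(p+z)/2$. Then $\Psi(m,z-m)\ge\langle\xi(m),m-p\rangle\ge0$. By (A2), $\Psi(z,p-z)\le0$. Since $z$ is arbitrary, (A3) gives $p\in E(\Psi,Q)$.

Finally, if $p$ is a convex combination of $z_1,\dots,z_k$, then $\langle\xi(p),z_i-p\rangle\ge0$ for some $i$, so $p\in M(z_i)$. By the Fan–KKM theorem [11], the compact convex sets $M(z)$ have a common point. □

The following facts are needed only for Theorem 2.4. Let $K$ be compact and subanalytic, for instance semialgebraic, and fix a finite subanalytic Whitney stratification. Let $x$ lie in the stratum $S$. A pair $(x,\xi)$ is *normal* if $\xi\perp T_xS$. A normal pair is *nondegenerate* if it is not a limit of normal pairs of other strata. The degenerate pairs form a subanalytic set of dimension less than $n$.

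**Lemma 1.2** *Each nondegenerate pair has a lower half-link $L=L(x,\xi)$, a compact space of finite homotopy type, with the following properties.*

*(i)* [12, Part I, Chap. 3] *Let $\varphi$ be analytic with $\varphi(x)=0$ and $\nabla\varphi(x)=\xi$. Suppose that $\varphi|_S$ has a nonsingular Hessian of index $\lambda$ at $x$. For small $r$ and then all small $\delta>0$, the pair*
$$\bigl(K\cap B(x,r)\cap\{|\varphi|\le\delta\},\ K\cap B(x,r)\cap\{\varphi=-\delta\}\bigr)\tag{1.1}$$
*is homotopy equivalent to $(D^\lambda,\partial D^\lambda)\times(\mathrm{cone}\,L,L)$. Here $D^\lambda$ is a disc, and the cone over the empty set is a point.*

*(ii)* [15], [16, Sect. 9.5] *Let $G:R^n\to R^n$ be $C^1$. Suppose that every normal pair $(x,G(x))$ is nondegenerate, and that at each such $x$ the tangential part of $G$ along the stratum has a nonsingular derivative $A_x$. Then these points are finite in number and*
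$$\chi(K)=\sum_x(\operatorname{sign}\det A_x)\,\bigl(1-\chi(L(x,G(x)))\bigr).\tag{1.2}$$

## 2 Main results

We first prove the existence principle and its converse, and then turn to bilevel problems and to subanalytic sets.

**Lemma 2.1** *If $K$ is loop-free, then $H^k(K\cap C)=0$ for every $k\ge1$ and every compact convex set $C$.*

*Proof* For $k=1$, write $C$ as a decreasing intersection of polytopes and use continuity.

Let $k\ge2$, assume the result for $k-1$, and suppose $0\ne\omega\in H^k(K\cap C)$. Cut $C$ by a hyperplane into closed halves $C^\pm$. Since $H^{k-1}(K\cap C^+\cap C^-)=0$, the Mayer–Vietoris sequence shows that $\omega$ is nonzero on $K\cap C^+$ or on $K\cap C^-$. Repeated bisection gives compact sets that decrease to a point and on all of which $\omega$ is nonzero. This contradicts continuity. □

Let $K=K_1\cup\dots\cup K_m$ with the $K_i$ nonempty, compact and convex. For nonempty $I\subseteq\{1,\dots,m\}$, put $K_I=\bigcap_{i\in I}K_i$.

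**Lemma 2.2** *Let this set $K$ be loop-free, let $P$ be any convex set, and let $N$ be a union of components of $K\cap P$. Then*
$$b_0(N)=\sum_{I:\,K_I\cap N\ne\emptyset}(-1)^{|I|-1}.\tag{2.1}$$

*Proof* Choose a point in each nonempty $K_I\cap P$, and let $C\subseteq P$ be the convex hull of these points. The families $(K_i\cap P)$ and $(K_i\cap C)$ have the same nonempty intersections. Their members are connected and relatively closed in the respective unions. So the components of $K\cap P$ and those of $K\cap C$ both correspond to the components of one intersection graph.

It follows that $N\cap C$ consists of $b_0(N)$ components of $K\cap C$, and that it is the union of those $K_i\cap C$ for which $K_i$ meets $N$. By Lemma 2.1 its Euler characteristic is $b_0(N)$. By Mayer–Vietoris and inclusion–exclusion, this Euler characteristic is also the right side of (2.1). □

**Theorem 2.1** *Let $K=K_1\cup\dots\cup K_m$ be a loop-free polyconvex set, and let $\Psi$ be regular on $K$. For some $i$, the equilibrium of $\Psi$ on $K_i$ is an equilibrium on $K$.*

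*More precisely, $\beta(x)=b_0(N_r(x))$ is independent of small $r$ and equals $1$ outside a finite set, and*
$$|E(\Psi,K)|=b_0(K)+\sum_{x\in K\setminus E(\Psi,K)}(\beta(x)-1)\ \ge\ b_0(K).\tag{2.2}$$

*Proof* For $K_I\neq\emptyset$, let $x_I$ be the unique equilibrium on $K_I$. Fix $x\in K$ and put $J=\{i:x\in K_i\}$. Take $r$ so small that (R2) holds and $B(x,r)$ misses every $K_i$ with $i\notin J$.

By homogeneity, $x_I=x$ exactly when $I\subseteq J$ and $K_I\cap N_r(x)=\emptyset$. The signs $(-1)^{|I|-1}$ add up to $1$ over the nonempty subsets of $J$. By (R2) and Lemma 2.2, they add up to $b_0(N_r(x))$ over the subsets for which $K_I$ meets $N_r(x)$. Subtracting gives
$$\sum_{I:\,x_I=x}(-1)^{|I|-1}=1-b_0(N_r(x)).$$
The left side does not depend on $r$, and it vanishes unless $x$ is one of the points $x_I$. Sum over $x$ and apply Lemma 2.2 with $P=R^n$. This yields
$$b_0(K)=\sum_{x\in K}(1-\beta(x)).$$
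Now $\beta(x)=0$ at an equilibrium, and $\beta(x)\ge1$ at every other point. This proves (2.2). An equilibrium on $K$ is also the equilibrium on every $K_i$ that contains it. □

**Corollary 2.1** *Let $K$ be a loop-free polyconvex set. Let $\Psi$ be admissible on $K$ and quasiconvex in its second argument, and suppose that the conclusion of (A2) is strict when $x\ne y$. Then (2.2) holds. In particular, $S_{HS}\ne\emptyset$ for every kernel for which $K$ is invex.*

*Proof* Lemma 1.1 and strictness give (R1), and quasiconvexity gives (R2). □

**Remark 2.1** Corollary 2.1 requires pseudomonotonicity only along segments contained in $K$. Formula (2.2) is also a mountain pass theorem that needs no potential: two equilibria on a connected $K$ force a point with a disconnected descent set.

For example, let $K=([0,2]\times[0,1])\cup([0,1]\times[0,2])$ and $G(x)=x-(2,2)$. The equilibria are $(2,1)$ and $(1,2)$, and $\beta(1,1)=2$. No convex subset of $K$ contains both equilibria.

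**Example 2.1** A topological condition on $K$ alone, such as contractibility, is not enough. In $R^3$, with indices modulo $3$, put
$$K_i=\mathrm{co}\{0,e_i,e_{i+1}\},\qquad G_i(x)=x_i+2x_{i+1}-2x_{i-1}-2.$$
The union $K$ is star-shaped, and $G$ is affine and strongly monotone. The unique equilibrium on $K_i$ is $e_{i+1}$. This point lies in $K_{i+1}$, whose unique equilibrium is $e_{i+2}$. So there is no equilibrium on $K$.

The section $x_1+x_2+x_3=1$ is a loop. The origin is a solution in Clarke's sense, since its Clarke tangent cone is $\{0\}$, but every nonzero feasible direction there is a descent direction.

To prove the converse of Theorem 2.1, we build bifunctions from their descent directions. A *descent system* assigns to each $x$ a cone $D(x)$ of nonzero feasible directions. We identify it with the bifunction equal to $-\|d\|$ for $d\in D(x)$ and to $\|d\|$ otherwise.

Let $X$ be a connected triangulated polyhedron with more than one point. Let $\ell$ be a linear function taking distinct values at the vertices. Call the components of the level sets of $\ell|_X$ *fibres*. Collapsing each fibre gives a map $\pi:X\to\mathcal R$ onto the Reeb graph of $\ell$. This is a finite graph, because $X$ is a product between consecutive vertex levels. A feasible direction $d$ with $\ell(d)\neq0$ enters an edge of $\mathcal R$, going up or down. We need two observations.

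(F1) If $x$ is not a vertex, there are feasible directions at $x$ going up and going down. All upward directions enter the same edge, and so do all downward directions. These edges are locally constant along the fibre, away from the vertices.

Indeed, the part of a simplex above a level is convex, so it enters a single edge. Every simplex containing $x$ contains the smallest such simplex, which has points on both sides of the level of $x$. Points near $x$ lie only in simplices containing $x$. This proves (F1).

A fibre without a vertex is therefore an interior point of an edge. We call the other fibres *nodes*. Each node $F$ contains exactly one vertex $v_F$, and each level contains at most one node.

(F2) Every edge at a node $F$ is entered by a feasible direction at $v_F$.

To see this, note that the edge is entered from some $x\in F$. If $x\ne v_F$, then by (F1) it is entered from the whole component of $x$ in $F\setminus\{v_F\}$. That component accumulates at $v_F$, so the edge is entered through a simplex containing $v_F$.

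**Lemma 2.3** *Let $X'$ be a component of $X\cap\{\ell\le b\}$, where $b\le+\infty$, and put $\mathcal R'=\pi(X')$. Assume that:*

*(i) each node $F$ of $\mathcal R'$ carries a regular descent system whose only equilibrium is $v_F$;*

*(ii) the edges of $\mathcal R'$ are oriented so that at each point the outgoing edges all go up or all go down, and each point that is not a node has an outgoing edge.*

*Then $X'$ carries a regular descent system whose equilibria are the vertices of the nodes with no outgoing edge.*

*Proof* In each fibre $F$ that is not a node, choose any point and call it $v_F$. For $x$ in a fibre $F$ of $X'$, let $D_1(x)$ consist of the feasible directions with $\ell(d)\neq0$ that follow the orientation of $\mathcal R'$. Define a cone $D_2(x)$ of feasible directions within $F$ by one of two rules.

- If $D_1(x)\ne\emptyset$, take the directions with $\langle x-v_F,d\rangle<0$.
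- If $D_1(x)=\emptyset$, then $F$ is a node, and we take the cone provided by (i).

Put $D=D_1\cup D_2$. Both rules give $D_2(v_F)=\emptyset$. By (F1), a single rule is used on each component of $F\setminus\{v_F\}$. By (i) and (F2), the points with $D(x)=\emptyset$ are the stated vertices.

We check (R1). Let $Q\subseteq X'$ be nonempty, compact and convex. Each level of $Q$ lies in one fibre, so $\pi(Q)$ is a point or a path along which $\ell$ is monotone. By (ii) this path has no interior source, so it has exactly one sink $F$. Every point of $Q\setminus F$ has a direction in $D_1$ pointing into $Q$, and no point of $Q\cap F$ has one. The equilibria on $Q$ are therefore those of $D_2$ on the compact convex set $Q\cap F$.

If $v_F\notin Q$, a single rule applies on $Q\cap F$, and it has exactly one equilibrium there. If $v_F\in Q$, then $v_F$ is an equilibrium. For every other $x\in Q\cap F$, both rules give $v_F-x\in D_2(x)$; for the second rule this is (R1) on $[v_F,x]$. So $v_F$ is the only equilibrium.

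We check (R2). If $D_1(x)=\emptyset$, it follows from (i) on intersecting $P$ with the level hyperplane. Otherwise assume, by symmetry, that $D_1(x)$ points up. If $x$ is not a vertex, then by (F1) $D(x)$ consists of all feasible directions in the convex cone
$$\{d:\ell(d)>0\}\cup\{d:\ell(d)=0,\ \langle x-v_F,d\rangle<0\}.$$
If $x$ is a vertex, each component of $X'\cap B(x,r)\cap\{\ell>\ell(x)\}$ enters a single edge when $r$ is small. Then $N_r(x)$ is the union of the components that enter outgoing edges. □

**Theorem 2.2** *For a polyhedron $K$, the following are equivalent:*

*(a) $K$ is loop-free;*

*(b) for every polytope $C$ and every component $X$ of $K\cap C$, each regular bifunction on $X$ has an equilibrium.*

*Proof* If (a) holds, each such $X$ is a loop-free polyhedron, so Theorem 2.1 gives (b).

For the converse we first prove a claim: *if $X$ is a connected loop-free polyhedron and $p\in X$, then $X$ carries a regular descent system whose only equilibrium is $p$.*

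We use induction on the dimension of the affine hull of $X$, the case of a point being trivial. Triangulate $X$ with $p$ as a vertex and choose $\ell$ as above. The fibres are connected loop-free polyhedra with smaller affine hulls, so Lemma 2.3(i) holds. By the Vietoris–Begle theorem, $\mathcal R$ is a tree. Orient it towards $\pi(p)$ and apply Lemma 2.3 with $b=+\infty$. This proves the claim.

Now suppose that (a) fails. Choose a polytope $C$ of least dimension with $H^1(K\cap C)\ne0$, and a component $X$ of $K\cap C$ with $H^1(X)\ne0$. Triangulate $X$ and choose $\ell$. By minimality of $\dim C$, every fibre is loop-free. So the claim gives Lemma 2.3(i), and by the Vietoris–Begle theorem $\mathcal R$ contains a cycle.

Let $b$ be the least number such that $\mathcal R\cap\{\ell\le b\}$ contains a cycle. Every cycle in this subgraph passes through the node $F_0$ at level $b$. Let $\mathcal R'$ be the component of the subgraph containing $F_0$. Then $X'=\pi^{-1}(\mathcal R')$ is a component of $K\cap C\cap\{\ell\le b\}$.

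In $\mathcal R'$, split $F_0$ into one copy for each incident edge. The result is a forest. Every tree contains a copy of $F_0$, and some tree contains at least two. Orient each tree towards one of its copies, and then identify the copies again. Every point other than $F_0$ now has exactly one outgoing edge. The node $F_0$ has at least one, and all its edges go down. By Lemma 2.3, $X'$ carries a regular bifunction with no equilibrium. So (b) fails. □

**Remark 2.2** The bifunction just constructed is strictly pseudomonotone along segments, by (R1), but it is discontinuous. We do not claim the converse within the class of continuous operators.

We now turn to bilevel problems, where the lower level may have many solutions on a convex set. As in [6], the data are given on a convex set $\mathcal K\supseteq K$. No convexity of $\Phi$ or $\Psi$ is assumed.

**Theorem 2.3** *Let $K$ be a loop-free polyconvex subset of a convex set $\mathcal K$. Let $\Phi$ and $\Psi$ be admissible and have the cutting plane property on $\mathcal K$. Then there is $x\in K$ such that, whenever $[x,y]\subseteq K$,*
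$$\Psi(x,y-x)\ge0,\qquad\text{and}\qquad\Psi(y,x-y)\ge0\ \Longrightarrow\ \Phi(x,y-x)\ge0.\tag{2.3}$$

*Proof* We combine the two levels and a tie-breaking third level into one regular bifunction. Put $\Psi_1=\Psi$, $\Psi_2=\Phi$ and $\Psi_3(x,d)=\langle x,d\rangle$. For a nonempty compact convex $Q\subseteq\mathcal K$, define
$$Q^0=Q,\qquad Q^j=E(\Psi_j,Q^{j-1})\quad(j=1,2,3).$$
By Lemma 1.1 these sets are nonempty, compact and convex. The set $Q^3$ is a single point $s(Q)$.

*Step 1.* We show by induction on $j$ that:

(a) if $Q'\subseteq Q$ is compact and convex and meets $Q^j$, then $(Q')^j=Q'\cap Q^j$;

(b) if $x\in Q$, and for each $y\in Q$ there is $t\in(0,1]$ with $x\in[x,x+t(y-x)]^j$, then $x\in Q^j$.

Both are trivial for $j=0$. In (a), induction gives $(Q')^{j-1}=Q'\cap Q^{j-1}$, and hence $Q'\cap Q^j\subseteq(Q')^j$. Conversely, take $x\in Q'\cap Q^j$ and $y\in(Q')^j$. Then $\Psi_j(y,x-y)\ge0$, so $y\in Q^j$ by (A4).

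In (b), induction gives $x\in Q^{j-1}$. For $y\in Q^{j-1}$, the segment $T=[x,x+t(y-x)]$ lies in $Q^{j-1}$, so $T^{j-1}=T$ by (a). Thus $x\in T^j$ gives $\Psi_j(x,y-x)\ge0$, as required.

*Step 2.* Let $\Gamma(x)$ be the cone of directions $d$ such that $x+td\in\mathcal K$ and $s([x,x+td])\ne x$ for some $t>0$. By (a) and (b), the last condition does not depend on the admissible $t$, and for $x\in Q$,
$$x=s(Q)\iff(Q-x)\cap\Gamma(x)=\emptyset.\tag{2.4}$$
In particular, whether $x=s(Q)$ depends only on the part of $Q$ near $x$.

*Step 3.* We show that $\Gamma(x)$ is convex. If it is not, there are $y_1,y_2\in\mathcal K$ with $y_i-x\in\Gamma(x)$, and $y\in(y_1,y_2)$ with $y-x\notin\Gamma(x)$. The vectors $y_i-x$ are either linearly independent or oppositely directed. In the second case we take $y=x$.

Put $Q_i=\mathrm{co}\{x,y_i,y\}$. Then $Q_1\cup Q_2$ is convex, $Q_1\cap Q_2=[x,y]$, and $s([x,y])=x$. Since $s(Q_i)\ne x$, property (a) gives $s(Q_i)\notin[x,y]$. So $s(Q_1)\neq s(Q_2)$, and $Q_i$ agrees with $Q_1\cup Q_2$ near $s(Q_i)$. By (2.4) both points equal $s(Q_1\cup Q_2)$, a contradiction.

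*Step 4.* Put $\Theta(x,d)=-\|d\|$ for $d\in\Gamma(x)$, and $\Theta(x,d)=\|d\|$ otherwise. By (2.4) and Step 3, $\Theta$ is regular on $K$. Theorem 2.1 gives $x\in K$ with $s([x,y])=x$ whenever $[x,y]\subseteq K$.

Then $x\in[x,y]^1$, which is the first assertion in (2.3). If $\Psi(y,x-y)\ge0$, then also $y\in[x,y]^1$, and $x\in[x,y]^2$ gives the second. □

**Corollary 2.2** *Under the hypotheses of Theorem 2.3, the point $x$ solves both (HSBEP) and (MBEP) for the kernel $\eta_K$. The same point solves (HSBEP) for every skew kernel $\eta$ for which $K$ is invex and either*

*(i) $\eta(y,z)\in\{0,y-z\}$ for all $y,z\in K$, or*

*(ii) $\eta$ is radial and $S_{HS}$ is invex.*

*Proof* By Remark 1.1, $x\in S_{HS}$. Let $y\in S_{HS}$ with $\eta(y,x)\ne0$. Put $z=y$ in case (i), and $z=x+\frac12\eta(y,x)$ in case (ii). In both cases $z\in S_{HS}$, $[x,z]\subseteq K$ and $\eta(x,z)=x-z$. So $\Psi(z,x-z)\ge0$, and (2.3) gives $\Phi(x,\eta(y,x))\ge0$.

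The kernel $\eta_K$ satisfies (i). For it, (A2) and (A3) give $S_M=S_{HS}$, and (A2) for $\Phi$ shows that $x$ solves (MBEP). □

**Example 2.2** The cutting plane property cannot be dropped at either level. Let $K_1$ and $K_2$ be the intersections of $[-2,2]^3$ with the planes $x_3=0$ and $x_2=0$. Their union is loop-free. The map
$$G(x)=(-x_2-x_3,\ x_1-1,\ x_1+1)$$
is monotone, since its linear part is skew. Its tangential part on $K_1$ is a rotation field about $(1,0,0)$, and on $K_2$ it is a rotation field about $(-1,0,0)$. These centres are the only equilibria on the respective squares, and each lies in both squares. So there is no equilibrium on $K_1\cup K_2$. Use $G$ at one level and zero at the other.

The next result shows that this failure disappears under almost every constant perturbation. It also allows curved concave boundaries.

**Theorem 2.4** *Let $K\subseteq R^n$ be nonempty, compact, subanalytic and loop-free, and let $G:R^n\to R^n$ be monotone.*

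*(i) If $G$ is $C^1$, then for almost every $v\in R^n$ there are $x\in K$ and $c>0$ with*
$$\langle G(x)+v,y-x\rangle\ge-c\|y-x\|^2\quad\forall y\in K.\tag{2.5}$$
*In particular, $x$ is an equilibrium of $G+v$ on $K$.*

*(ii) If $G$ is continuous, then $-G(x)$ belongs to the limiting (Mordukhovich) normal cone of $K$ at some $x\in K$.*

*Proof* (i) The normal pairs of each stratum form a manifold of dimension $n$. Consider the $C^1$ map $(x,\xi)\mapsto\xi-G(x)$ on these manifolds. By Sard's theorem its critical values form a null set. The image of the degenerate pairs is also null, since they have dimension less than $n$. For $v$ outside these sets, $G+v$ satisfies the hypotheses of Lemma 1.2(ii).

By Lemma 2.1, $\chi(K)=b_0(K)>0$. Hence some point $x$ contributes a positive term to (1.2). Let $S$ be its stratum, and put $\xi=G(x)+v$ and $L=L(x,\xi)$. Let $H$ be the Hessian of $\langle\xi,\cdot\rangle|_S$ at $x$. For $u,w\in T_xS$,
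$$\langle A_xu,w\rangle=\langle DG(x)u,w\rangle+H(u,w).\tag{2.6}$$

For $c>0$, define the convex function
$$\varphi_c(y)=\langle\xi,y-x\rangle+c\|y-x\|^2.$$
Except for finitely many $c$, its Hessian $H+2cI$ on $S$ is nonsingular, of index $\lambda(c)$ say. By excision, the pair (1.1) has the cohomology of
$$\bigl(K\cap B(x,r)\cap\{\varphi_c\le\delta\},\ K\cap B(x,r)\cap\{\varphi_c\le-\delta\}\bigr).$$
Both sets are convex sections of $K$. By Lemma 2.1 the cohomology of the pair vanishes in degrees at least $2$. Lemma 1.2(i) therefore gives
$$\tilde H^j(L)=0\quad\text{for }j\ge1-\lambda(c).\tag{2.7}$$

Suppose that $L\ne\emptyset$. If $\lambda(c)\ge1$ for some $c$, then $\chi(L)=1$ by (2.7), and $x$ contributes zero. Otherwise $H$ is positive semidefinite. By (2.6) and monotonicity, the nonsingular map $A_x$ then has no negative eigenvalue, so $\det A_x>0$. Also $\chi(L)=b_0(L)\ge1$ by (2.7). So $x$ contributes a nonpositive term. Both cases contradict the choice of $x$, and thus $L=\emptyset$.

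Take $c$ so large that $\lambda(c)=0$. By Lemma 1.2(i), $\varphi_c$ omits the value $-\delta$ on $K\cap B(x,r)$ for all small $\delta>0$. This set is connected for small $r$, so $\varphi_c\ge0$ on it. Increasing $c$ gives (2.5) on all of $K$. Letting $y\to x$ along a segment shows that $x$ is an equilibrium.

(ii) Mollification gives smooth monotone maps $G_k\to G$, uniformly on $K$. By (i) there are $v_k\to0$ and $x_k\in K$ such that $-G_k(x_k)-v_k$ is a proximal normal at $x_k$. Any cluster point of $(x_k)$ has the stated property. □

**Example 2.3** Monotonicity cannot be dropped from Theorem 2.4. Let
$$K=\{(a,b,-|b|):|a|\le1,\ |b|\le1\},\qquad G=(-a-2b,\ 2a,\ 1).$$
This set is a union of two rectangles. On the rectangle $b\ge0$, the problem is the variational inequality for $(-a-2b,\,2a-1)$ on $[-1,1]\times[0,1]$.

At a solution, either $b=1$ or $a\ge\frac12$. In both cases the first component is negative, which forces $a=1$ and then $b=0$. By symmetry, the only solution on the other rectangle has $a=-1$ and $b=0$. Both points lie in both rectangles, so $K$ has no equilibrium. The same argument applies to $G+v$ for all small $v$.

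**Remark 2.3** By Example 2.2, exceptional values of $v$ can occur in Theorem 2.4(i). For strictly monotone $G$ and polyconvex $K$ there are none, by Corollary 2.1. We do not know whether strict monotonicity removes them for all subanalytic $K$.

## 3 Applications

We first give a criterion for loop-freeness, and then specialize the results to the two types of problem treated in [6, Sect. 3].

**(I) Sets that are convex along a skew relation.** A convex set contains all its chords. It turns out that the chords selected by one skew equation are enough for loop-freeness.

**Theorem 3.1** *Let $K$ be polyconvex, or compact and subanalytic. Let $\sigma:K\times K\to R$ be continuous with $\sigma(x,y)=-\sigma(y,x)$. If $[x,y]\subseteq K$ whenever $\sigma(x,y)=0$, then $K$ is loop-free.*

*Proof* For a polytope $C$, the set $X=K\cap C$ is locally path connected and has the same chord property. Suppose that a continuous map $u$ from $X$ to the circle is not null-homotopic. On some component, the winding numbers of $u$ along loops form a group $kZ$ with $k\ge1$. Restrict $u$ to this component and lift it through the $k$-fold covering of the circle. We may then assume that $u$ has winding number $1$ along a loop $\gamma$, which we parametrize with period $1$.

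On the strip $\Sigma=\{(s,t):s\le t\le s+1\}$, put
$$f(s,t)=\sigma(\gamma(s),\gamma(t)),\qquad\tau(s,t)=(t,s+1).$$
Then $\tau$ is an isometry of $\Sigma$, and $f\circ\tau=-f$.

For $(s,t)$ in the zero set of $f$, the arc $\gamma|_{[s,t]}$ followed by the chord from $\gamma(t)$ to $\gamma(s)$ is a loop in $X$. Let $w(s,t)$ be the winding number of $u$ along it. The integer $w$ is locally constant on the zero set, vanishes on the line $t=s$, and satisfies $w\circ\tau=1-w$. So the zero set splits into the disjoint closed sets $Z_0=\{w\le0\}$ and $Z_1=\{w\ge1\}$, which are exchanged by $\tau$.

The complex-valued function
$$h=\operatorname{dist}(\cdot,Z_1)-\operatorname{dist}(\cdot,Z_0)+if$$
has no zero on $\Sigma$, satisfies $h\circ\tau=-h$, and is real and positive on the line $t=s$. Let $\alpha$ be a continuous argument of $h$. Then $\alpha\circ\tau-\alpha$ is a constant odd multiple of $\pi$, so $\alpha\circ\tau^2-\alpha\ne0$. But $\tau^2$ preserves the line $t=s$, on which $\alpha$ is constant. This is a contradiction. □

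Taking $\sigma(x,y)=\ell(x)-\ell(y)$ covers the sets of these two classes that become convex when one linear function $\ell$ is fixed. The theorem fails for $\sigma$ with values in $R^2$, because every planar set has the chord property for $\sigma(x,y)=x-y$.

**Corollary 3.1** *Let $K$ be polyconvex, or compact and subanalytic. Let $\eta$ be a continuous skew kernel such that all vectors $y-x-\eta(y,x)$ lie on one line through the origin. Suppose that $[x,y]\subseteq K$ whenever $x,y\in K$ and $\eta(y,x)=y-x$, as is the case if $K$ is invex. Then $K$ is loop-free.*

*Proof* Write $y-x-\eta(y,x)=\sigma(y,x)e$ with a fixed $e\ne0$, and apply Theorem 3.1. □

**Example 3.1** Let $\omega$ be the standard symplectic form on $R^{2k}$. On $R^{2k}\times R$, put
$$\eta\bigl((u',s'),(u,s)\bigr)=\bigl(u'-u,\ \omega(u,u')\bigr).$$
This kernel is continuous, skew, radial and affine in its first argument, as required in [6, Theorem 2.2]. The sets with the chord property of Corollary 3.1 are the horizontally convex subsets of the Heisenberg group [10]. For monotone operators in this setting, see [4].

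Thus Theorems 2.1 and 2.3 apply to every polyconvex horizontally convex set, and Theorem 2.4 applies to every nonempty compact semialgebraic one.

**(II) Bilevel variational inequalities and minimization with a variational inequality constraint.** Following [9], a pseudomonotone map $G$ is called pseudomonotone$_*$ if
$$\langle G(x),y-x\rangle=\langle G(y),y-x\rangle=0$$
implies that $G(y)$ is a positive multiple of $G(x)$. Examples are strictly pseudomonotone maps, gradients of convex functions, and maps $I-T$ with $T$ nonexpansive.

**Theorem 3.2** *Let $K$ be a loop-free polyconvex set, and let $G$ be continuous and pseudomonotone$_*$ on a convex set $\mathcal K\supseteq K$. Put*
$$S=\{x\in K:\langle G(x),y-x\rangle\ge0\text{ for all }y\in K\text{ near }x\}.$$

*(i) If $F$ is continuous and pseudomonotone$_*$ on $\mathcal K$, there is $x\in S$ such that $\langle F(x),y-x\rangle\ge0$ for every $y\in S$ with $[x,y]\subseteq K$. This includes all $y\in S$ near $x$.*

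*(ii) Every convex function $f:R^n\to R$ has a local minimizer on $S$.*

*Proof* The bifunction $\Psi(x,d)=\langle G(x),d\rangle$ is admissible. In the situation of (A4), pseudomonotonicity forces $\langle G(x),y-x\rangle=\langle G(y),y-x\rangle=0$. Hence $G(y)=\lambda G(x)$ with $\lambda>0$, and
$$\langle G(y),z-y\rangle=\lambda\langle G(x),z-x\rangle\ge0\quad\forall z\in Q.$$
So (A4) holds. The same argument applies to $F$, and (i) follows from Theorem 2.3.

For (ii), let $\Phi(x,d)$ be the directional derivative $f'(x;d)$. It is admissible, and its equilibria on a convex set are the minimizers of $f$ there. It satisfies (A4), because $f'(y;x-y)\ge0$ implies $f(x)\ge f(y)$. Theorem 2.3 gives $x\in S$ with $f(y)-f(x)\ge f'(x;y-x)\ge0$ for all $y\in S$ near $x$. □

For instance, consider a game in Rosen's setting [19]. Each cost is $C^1$ and convex in the player's own variable, and the map $G$ of partial gradients is strictly monotone. Every point of $S$ is then a local Nash equilibrium. So such a game has a local Nash equilibrium on every loop-free polyconvex shared constraint set.

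## References

1. Alexander, S., Kapovitch, V., Petrunin, A.: An Invitation to Alexandrov Geometry: CAT(0) Spaces. Springer, Cham (2019)
2. Banchoff, T.: Critical points and curvature for embedded polyhedra. J. Differ. Geom. **1**, 245–256 (1967)
3. Ben-El-Mechaiekh, H., Kryszewski, W.: Equilibria of set-valued maps on nonconvex domains. Trans. Am. Math. Soc. **349**, 4159–4179 (1997)
4. Calogero, A., Pini, R.: On Minty's theorem in the Heisenberg group. arXiv:1310.2397 (2013)
5. Castellani, M., Giuli, M.: Refinements of existence results for relaxed quasimonotone equilibrium problems. J. Glob. Optim. **57**, 1213–1227 (2013)
6. Chen, J., Wan, Z., Zou, Y.-Z.: Bilevel invex equilibrium problems with applications. Optim. Lett. (2012). doi:10.1007/s11590-012-0588-z
7. Clarke, F.H., Ledyaev, Yu.S., Stern, R.J.: Fixed points and equilibria in nonconvex sets. Nonlinear Anal. **25**, 145–161 (1995)
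8. Cornet, B., Czarnecki, M.-O.: Existence of generalized equilibria. Nonlinear Anal. **44**, 555–574 (2001)
9. Crouzeix, J.-P., Marcotte, P., Zhu, D.: Conditions ensuring the applicability of cutting-plane methods for solving variational inequalities. Math. Program. **88**, 521–539 (2000)
10. Danielli, D., Garofalo, N., Nhieu, D.-M.: Notions of convexity in Carnot groups. Commun. Anal. Geom. **11**, 263–341 (2003)
11. Fan, K.: A generalization of Tychonoff's fixed point theorem. Math. Ann. **142**, 305–310 (1961)
12. Goresky, M., MacPherson, R.: Stratified Morse Theory. Springer, Berlin (1988)
13. Gromov, M.: Sign and geometric meaning of curvature. Rend. Sem. Mat. Fis. Milano **61**, 9–123 (1991)
14. Hartman, P., Stampacchia, G.: On some non-linear elliptic differential-functional equations. Acta Math. **115**, 271–310 (1966)
15. Kashiwara, M.: Index theorem for constructible sheaves. Astérisque **130**, 193–209 (1985)
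16. Kashiwara, M., Schapira, P.: Sheaves on Manifolds. Springer, Berlin (1990)
17. Moudafi, A.: Proximal methods for a class of bilevel monotone equilibrium problems. J. Glob. Optim. **47**, 287–292 (2010)
18. Noor, M.A.: Invex equilibrium problems. J. Math. Anal. Appl. **302**, 463–475 (2005)
19. Rosen, J.B.: Existence and uniqueness of equilibrium points for concave $n$-person games. Econometrica **33**, 520–534 (1965)
20. Schneider, R.: Parallelmengen mit Vielfachheit und Steiner-Formeln. Geom. Dedicata **9**, 111–127 (1980)
21. Spanier, E.H.: Algebraic Topology. McGraw-Hill, New York (1966)
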